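# The Training Cost of Rare Activations: One-Pass Lower Bounds for Gated IoT Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A gated network of $K$ devices saves energy by letting each device transmit on only a small fraction $p$ of the instances. We show that a learner with limited memory pays for this saving in training data. We study the ReLU-gated model of Zhu et al. (2019) with independent Gaussian features of dimension $D$ and Gaussian label noise of variance $\sigma^2$, where $D$ and $\sigma$ are at least polylogarithmic in the problem parameters. Every one-pass learner with $s$ bits of memory needs

$$\tilde\Omega\Big(\frac{D\sigma^2}{p^2\,(1+s/KD)}\Big)$$

samples to become even weakly correlated with a constant fraction of the gates. No computational assumption is used. When $\sigma^2$ equals the activation budget $B=Kp$ and the memory is $\tilde O(KD)$, as for finite-precision SGD, the bound is $\tilde\Omega(K^2D/B)$. For networks whose gates and compression functions share weights, a one-pass estimator attains this bound, while $\tilde O(KD)$ samples suffice with unlimited memory. For these networks the lower bound also holds with noiseless labels, if $B$ is at least polylogarithmic and each device trains its own gate using $\tilde O(D)$ bits.

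## 1 INTRODUCTION

Battery-powered sensors spend much of their energy on transmission. Zhu et al. (2019) therefore give each of $K$ devices a learned gate, which decides from local data whether to transmit. If a gate opens with probability $p$, then $B=Kp$ devices are active on average, and transmission energy falls by a factor $1/p$.

They also give a training guarantee for Gaussian features and noiseless labels. Gradient descent converges from a good initialization when each step uses a fresh batch of $\tilde O(K^2D^2)$ samples. The guarantee fixes the gate bias at $+1$, so a ReLU gate is open about 84% of the time. It does not cover the regime $p\ll1$, where large savings occur, and it does not say how to obtain the initialization.

We ask how far such a guarantee can be extended in that regime. The model has $O(KD)$ parameters, so one might hope that $\tilde O(KD)$ samples always suffice. Like most methods suited to embedded hardware, the algorithm of Zhu et al. reads each sample once and stores little more than its weights. We show that, with noisy labels, these two properties already rule out that hope.

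Suppose that $\sigma^2=B$, and that $B$ and $D$ are at least polylogarithmic. Then every one-pass learner with $\tilde O(KD)$ bits satisfies

$$(\text{training samples})\times(\text{activations per test instance})\ =\ \tilde\Omega(K^2D).$$

This covers finite-precision SGD with any loss, step size, momentum or data-independent initialization. For polylogarithmic $B$, the factor $K^2$ is thus necessary.

For networks with shared gating and compression weights, the bound is attained up to logarithms. It is caused by memory: a learner that stores its data needs only $\tilde O(KD)$ samples at every budget in this range.

Label noise is a real restriction of our main theorem. For noiseless labels we prove the bound only when each device trains from its own features and the labels.

## 2 RELATED WORK

The closest earlier result is due to Diakonikolas et al. (2023). For one Gaussian halfspace of mass $p$ with random label flips, they give an efficient learner using $\tilde O(D/p^2)$ samples. They also prove a statistical query lower bound of roughly $\sqrt D/p^2$. The $1/p^2$ in our theorem has the same origin. Our bound holds for arbitrary algorithms with limited memory, is linear in $D$, and treats $K$ gates that share one memory. Barzilai and Shamir (2026) explain why statistical query bounds need not predict the behavior of SGD. Defilippis et al. (2026) study computational gaps caused by noise in index models.

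Memory–sample lower bounds are known for parities and related problems (Raz, 2016; Garg et al., 2018) and for linear regression (Steinhardt and Duchi, 2015; Sharan et al., 2019). They are also known for tensor PCA and non-Gaussian component analysis (Dudeja and Hsu, 2024; arXiv:2612.42591).

Signals that occur in a small fraction of a stream are studied by Lovett and Zhang (2023) and Garg et al. (2026), who prove detection bounds quadratic in the inverse of that fraction. We need a recovery bound. It must remain valid after the learner has collected nearly $D$ bits about each gate, and it must allow memory to be moved between gates. To our knowledge, no earlier result gives the tight dependence on $K$, $D$ and $p$ in this setting.

Several of our tools are borrowed. We cut the stream into blocks and treat memory states as messages, as in Dagan and Shamir (2018) and Dudeja and Hsu (2024). We divide information among independent inputs as in Bar-Yossef et al. (2004) and Garg et al. (2014). Stopping when the learner knows too much follows Raz (2016). The sampling step in Lemma A.2 is a form of Maurey's empirical method.

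## 3 PROBLEM FORMULATION

### 3.1 Model Parameterization

Device $k$ observes $x_k\sim N(0,I_D)$, independently of the other devices. We use model (4.0.1) of Zhu et al. with ReLU gates, bias $-t$ and label noise:

$$y=\sum_{k=1}^K\big(\langle v_k,x_k\rangle+a_k\big)\big(\langle w_k,x_k\rangle-t\big)_++\sigma g,\qquad g\sim N(0,1).\tag{3.1.1}$$

Each gate opens with probability $p=\Pr(N(0,1)>t)$, and $B=Kp$.

The unknown directions $w_k$ are independent and uniform on the unit sphere. The compression parameters $(v_k,a_k)$ are arbitrary known functions of $w_k$, with $\|v_k\|\le1$ and $|a_k|\le1$. In particular, they may be known constants.

A network is *tied* if $v_k=w_k$ and $a_k=1$. Tied networks satisfy the weight normalization in Theorem 4.1 of Zhu et al.

A *one-pass learner with $s$ bits* has a state in $\{0,1\}^s$. It receives $n\ge1$ independent samples $(x_1,\dots,x_K,y)$ in order. After each sample it updates its state by an arbitrary randomized rule, which may depend on time. From its final state it outputs unit vectors $\hat w_1,\dots,\hat w_K$.

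Throughout,

$$L=\log\big(KD(1+\sigma)/p\big).$$

The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$, and $c,C$ are positive absolute constants.

### 3.2 Why Rare Gates Are Costly

The following heuristic explains the rates and is not used in the proofs. A gate affects one label in $1/p$, by an amount of order one. A sample therefore carries about $p/\sigma^2$ nats of information about it.

To extract this information, the learner must find the samples on which the gate was open. That requires either knowing $w_k$ or storing the samples for a later search. A running average retains only a mean shift of order $p$, which is worth about $p^2/\sigma^2$ nats per sample. Learning a direction takes about $D$ nats, which suggests the two sample sizes $D\sigma^2/p$ and $D\sigma^2/p^2$.

## 4 ANALYSIS

Our main result shows that no use of model-sized memory improves on the running average by more than logarithms. Below, $t_0\ge4$ and $C_*$ are sufficiently large absolute constants. Proofs are in the appendices.

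**Theorem 4.1.** *Suppose $t\ge t_0$, $D\ge C_*L^7$ and $\sigma\ge C_*L^3$. Every one-pass learner with $s$ bits and $n$ samples from (3.1.1) satisfies*

$$\frac1K\sum_{k=1}^K\Pr\big(|\langle\hat w_k,w_k\rangle|\ge L^{-2}\big)\le\frac{CL^4}{D}+CL^{14}\,\frac{np^2}{D\sigma^2}\Big(1+\frac{s}{KD}\Big).\tag{4.0.1}$$

**Remark.** Theorem 4.2 of Zhu et al. starts within distance $O(1/\sqrt K)$ of the true parameters. Theorem 4.1 bounds the cost of obtaining a much weaker start, namely correlation $L^{-2}$ with a constant fraction of the gates.

We next remove the noise for a restricted class of learners. A learner is *local* if each device runs its own one-pass learner, seeing only $(x_k,y)$. The outputs of the other devices then act as noise.

**Theorem 4.2.** *Consider a tied network with $\sigma=0$, $t\ge t_0$, $D\ge C_*L^7$ and $B\ge C_*^2L^6$. A local learner with $s_0$ bits per device satisfies, for every $k$,*

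$$\Pr\big(|\langle\hat w_k,w_k\rangle|\ge L^{-2}\big)\le\frac{CL^4}{D}+CL^{14}\,\frac{nB}{K^2D}\Big(1+\frac{s_0}{D}\Big).$$

For the upper bounds, say that a learner *succeeds* if the expected fraction of gates with $\langle\hat w_k,w_k\rangle\ge0.9$ is at least $0.9$.

**Theorem 4.3.** *Consider a tied network with $t\ge t_0$, $B\ge1$ and any $\sigma\ge0$.*

*(a) A local one-pass learner succeeds with $O\big(D(\sigma^2+B)/p^2\big)$ samples and $O(DL)$ bits per device.*

*(b) Let $n_0=CL^3D(\sigma^2+B)/p$. For every integer $1\le G\le K$, a one-pass learner succeeds with $\lceil K/G\rceil n_0$ samples and $O\big(L(GDn_0+KD)\big)$ bits. It uses exhaustive search.*

## 5 THE ENERGY–DATA TRADEOFF

Take a tied network with $t\ge t_0$, $D\ge C_*L^7$ and $\sigma^2=B\ge C_*^2L^6$. Substituting $p=B/K$ in Theorems 4.1 and 4.3 gives the following bounds for successful learning.

| Memory $s$ in bits | Samples necessary | Samples sufficient |
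|---|---|---|
| $CKDL\le s\le\tilde O(KD)$ | $\tilde\Omega(K^2D/B)$ | $\tilde O(K^2D/B)$ |
| $CKDL\le s\le\tilde O(K^2D^2)$ | $\tilde\Omega\big(K^3D^2/(Bs)\big)$ | $\tilde O(K^3D^3/s)$ |
| unlimited | no claim | $\tilde O(KD)$ |

For the upper bound in the middle row, use part (b) with the largest $G$ that fits in memory. Use part (a) if no $G$ fits.

**Model-sized memory.** The first row is tight up to logarithms in all of $K$, $D$ and $B$. Compared with the last row, it requires $K/B=1/p$ times as much data. This is the same factor by which the gates reduce transmissions.

**Larger memory.** The bounds in the middle row differ by $\tilde O(BD)$. If $B$ and $D$ are polylogarithmic in $K$, they determine the whole tradeoff:

$$n\,s=\tilde\Theta(K^3)\qquad\text{from } s=\tilde\Theta(K)\text{ to } s=\tilde\Theta(K^2).$$

In this case, a training set of near-linear size requires nearly quadratic memory.

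## 6 CONCLUSION

Under our assumptions on noise and dimension, rare activations make one-pass training with model-sized memory more expensive by the factor they save at test time. A guarantee for this regime must use more samples, more memory, further passes or prior knowledge of the gates.

We have not proved the bound for centralized learners with noiseless labels, or for multiple passes. The factor $BD$ in the larger-memory tradeoff also remains open.

## A PROOF OF THEOREM 4.1

The proof works for any value $L\ge\log(KD\sigma/p)$ for which the hypotheses hold. We may assume $n,s\le e^{2L}$, since otherwise the right side of (4.0.1) exceeds one. Set

$$\delta=e^{-20L},\quad q=\lceil20L\rceil,\quad\eta=\frac1{2qL},\quad\Delta=\frac{\eta^2D}{100},\quad\tau=\frac{\Delta}{100L},\quad\bar p=e^{-t^2/2}.$$

Gaussian tail bounds give $p\le\bar p\le Ctp$ and $t^2\le2L$. Hence $q\eta t^2\le1$. Also $\Delta\asymp D/L^4$, and $\Delta/L^3$ is as large as we wish when $C_*$ is large.

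Write $\gamma=N(0,I_D)$. Sets of directions are measured by the uniform distribution on the sphere. We use the following standard bounds (see Ledoux, 2001).

- For uniform $w$, $\mathbb Ee^{\langle w,v\rangle}\le e^{\|v\|^2/2D}$.
- For uniform $w$ and unit $v$, $\Pr(|\langle w,v\rangle|\ge\eta)\le2e^{-D\eta^2/2}$.
- The Euclidean $\eta$-neighborhood of a set of measure at least $1/2$ has measure at least $1-2e^{-D\eta^2/4}$.
- $\gamma(\|x\|^2>(1+\eta)D)\le e^{-D\eta^2/8}$.

### A.1 A Short Description Cannot Predict a Gate

Let $x\sim\gamma$. Call a random variable $Z$ *short* if its law given $x$ has a density $\varrho(x,\cdot)$ with respect to a fixed probability measure, and $\Pr(\varrho(x,Z)>e^{\Delta/2})\le\delta$.

**Lemma A.1.** *Let $Z$ be short. There is a set of directions of measure at most $e^{-2\Delta}$, determined by the law of $(x,Z)$, outside which every $w$ satisfies*

$$\mathbb E\big[\psi(Z)\mathbf 1\{\langle w,x\rangle>t\}\big]\le C_1\bar p\,\mathbb E\psi(Z)+C_1\delta\|\psi\|_\infty$$

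*for all bounded $\psi\ge0$. Here $C_1$ is an absolute constant, and $\psi$ may depend on $w$.*

*Proof.* Let $\bar\varrho(z)=\int\varrho(x,z)\,\gamma(dx)$. Then $\Pr(\bar\varrho(Z)<e^{-\Delta/2})\le e^{-\Delta/2}$. The event

$$\mathcal L=\{\varrho(x,Z)\le e^{\Delta/2},\ \ \bar\varrho(Z)\ge e^{-\Delta/2},\ \ \|x\|^2\le(1+\eta)D\}$$

therefore has probability at least $1-3\delta$. By Bayes' rule, the sub-probability measure $\nu_Z=\Pr(x\in\cdot\,,\ \mathcal L\mid Z)$ satisfies $\nu_Z\le e^\Delta\gamma$. Define

$$\Phi(v)=\log\Big\|\int e^{\langle v,x\rangle}\,\nu_Z(dx)\Big\|_{L^q(Z)}.$$

Two applications of Hölder's inequality show that $\Phi$ is convex. Jensen's inequality gives $\Phi(v)\le q\|v\|^2/2$.

We first bound $\Phi$ in typical directions. Put $t'=t/(1-\eta)$. For uniform $w'$,

$$\mathbb E_{w'}e^{q\Phi(t'w')}\le\mathbb E_Z\int\exp\Big(\frac{t'^2\|x^1+\dots+x^q\|^2}{2D}\Big)\,d\nu_Z^{\otimes q}.$$

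If $\langle x^i,x^j\rangle\le\eta D$ for all $i\ne j$, the squared norm is at most $qD(1+q\eta)$. The remaining tuples have mass at most $q^2e^{\Delta-\eta^2D/4}=q^2e^{-24\Delta}$. On them the integrand is at most $e^{t'^2q^2}\le e^{CL^3}$, so they contribute at most one.

By Markov's inequality, at least half of the directions $w'$ now satisfy

$$\Phi(t'w')\le t'^2(1+q\eta)/2+1.$$

All $w$ outside a set of measure $e^{-2\Delta}$ are within distance $\eta$ of such a $w'$. Write

$$tw=(1-\eta)\,t'w'+\eta\cdot\frac{t(w-w')}{\eta}.$$

The last fraction has norm at most $t$. Convexity and $q\eta t^2\le1$ give

$$\Phi(tw)\le\frac{t^2(1+q\eta)}{2(1-\eta)}+1+\frac{\eta qt^2}{2}\le\frac{t^2}2+C.$$

Since $\mathbf 1\{z>t\}\le e^{tz-t^2}$, the random variable $\nu_Z(\langle w,x\rangle>t)$ has $L^q$ norm at most $C\bar p$. It exceeds $eC\bar p$ with probability at most $e^{-q}\le\delta$. Adding the contribution of $\mathcal L^c$ proves the lemma. ∎

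### A.2 One Block of Samples

Cut the stream into blocks of length $N=\lfloor c/\bar p\rfloor$, where $c\le\min\{1/(2C_1),1/e\}$ is fixed. For $t_0$ large we have $N\ge c/(2\bar p)$. Pad the last block with samples that the learner ignores.

Fix a device $k$, all other gates, a block, and the state at the start of the block. Write $w=w_k$, and use the following notation.

- $X=(x_1,\dots,x_N)$ now denotes the features of device $k$ in the $N$ samples.
- $F_i$ is its output on sample $i$, and $\mathbf 1_i=\mathbf 1\{\langle w,x_i\rangle>t\}$.
- $W$ contains the labels, together with the outputs and gate indicators of all other devices.
- $e_i$ is label $i$ minus the outputs of the other devices. It is a function of $W$.
- $V$ is the state at the end of the block.

Let $P_w$ be the true law of the block. Let $P_0$ be the law obtained by omitting $F_i$ from every label. Under $P_0$, $X$ is independent of $W$, and the law of $(X,W,V)$ does not depend on $w$.

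The density of $P_w$ with respect to $P_0$ is $\prod_i\ell_i$, where

$$\ell_i=\exp\big(F_ie_i/\sigma^2-F_i^2/2\sigma^2\big).$$

Under either law, $|F_i|\le CL$ and $|e_i|\le C\sigma\sqrt L$ hold with probability at least $1-2\delta$. Thus, for a suitable $\beta=CL^{3/2}/\sigma$,

$$\Pr(|\ell_i-1|>\beta/2)\le2\delta\qquad\text{under both }P_0\text{ and }P_w.\tag{A.1}$$

The hypothesis on $\sigma$ gives $q\beta\le1/2$. Property (A.1) is the only use of the Gaussian form of the noise.

We replace $P_w$ by a nearby law with bounded density. Define

$$\zeta_i=(\ell_i-1)\mathbf 1\{|\ell_i-1|\le\beta/2\},\qquad\xi_i=\big(\zeta_i-\mathbb E_0[\zeta_i\mid x_i]\big)\,\mathbf 1\Big\{\sum_{l<i}\mathbf 1_l<q\Big\},$$

and $\Lambda_i=\prod_{l\le i}(1+\xi_l)$. Let $\mathcal G_i$ be generated by $(x_l,e_l)_{l\le i}$. At most $q$ of the $\xi_i$ are nonzero, and

$$\mathbb E_0[\xi_i\mid\mathcal G_{i-1},x_i]=0,\qquad|\xi_i|\le\beta\mathbf 1_i,\qquad|\Lambda_i-1|\le2q\beta\le1.\tag{A.2}$$

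Let $\tilde P_w$ have density $\Lambda_N$ with respect to $P_0$. By (A.1), replacing $\ell_i-1$ with the centered $\zeta_i$ costs at most $8\delta$ in $L^1(P_0)$. The gate opens $q$ or more times with probability at most $(Np)^q\le\delta$. Both laws have the same marginal on $X$ and make the $e_i$ independent given $X$. Hence

$$\mathrm{TV}(\tilde P_w,P_w)\le9N\delta.\tag{A.3}$$

Let $I_0=I(X;V\mid W)$, computed under $P_0$.

**Lemma A.2.** *For all $w$ outside a set of measure $Ne^{-2\Delta}$, the laws of $V$ satisfy*

$$\chi^2(\tilde P_w^V\,\|\,P_0^V)\le CL\beta^2\bar p\,(1+I_0/\tau).$$

*Proof.* We work under $P_0$. Put $u(V)=\mathbb E[\Lambda_N\mid V]-1$ and $u_i=\mathbb E[u\mid\mathcal G_i]-\mathbb E[u\mid\mathcal G_{i-1}]$. Then $\|u\|_\infty\le2q\beta$ and $\sum_i\|u_i\|_2^2\le\|u\|_2^2$. By (A.2), the divergence equals

$$\|u\|_2^2=\mathbb E[(\Lambda_N-1)u]=\sum_i\mathbb E[\Lambda_{i-1}\xi_iu_i].\tag{A.4}$$

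For each $i$, we construct a short variable from which $u_i$ can be estimated. Its law will not depend on $w$.

*Step 1: capping the message density.* Let $H=((x_l,e_l)_{l<i},e_i)$, and let $Q$ be the law of $V$ given $H$. Let $r$ be the density with respect to $Q$ of the law of $V$ given $(H,x_i)$. Put

$$\omega(a)=a\log a-a+1,\qquad\kappa_i=\mathbb E_Q\,\omega(r).$$

Thus $\kappa_i$ is a function of $(H,x_i)$. Since $x_i$ is independent of $(x_{<i},W)$,

$$\sum_i\mathbb E\kappa_i=\sum_iI(x_i;V\mid H)\le\sum_iI(x_i;V\mid x_{<i},W)=I_0.\tag{A.5}$$

Set $\tilde r=\min\{r+c',e^\tau\}$, with $c'\ge0$ chosen so that $\mathbb E_Q\tilde r=1$. Wherever $r>\tilde r$ we have $\log\tilde r=\tau$, and everywhere $\log\tilde r\le\tau$. By convexity,

$$\mathbb E_Q[\omega(r)-\omega(\tilde r)]\ge\mathbb E_Q[(r-\tilde r)\log\tilde r]\ge\tau\,\mathbb E_Q[r-\tilde r]=0.$$

Also $\omega(a)\ge(\tau-1)a$ for $a\ge e^\tau$. Consequently,

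$$\mathbb E_Q\,\omega(\tilde r)\le\kappa_i,\qquad\mathrm{TV}(rQ,\tilde rQ)=\mathbb E_Q(r-e^\tau)_+\le2\kappa_i/\tau.$$

*Step 2: repeating the message.* Let $m=\min\{N,\lceil\tau/\kappa_i\rceil\}$, with $m=N$ if $\kappa_i=0$. Then

$$\mathrm{TV}(rQ,\tilde rQ)\le\frac4m,\qquad\frac1m\le\frac{\kappa_i}\tau+\frac1N.\tag{A.6}$$

Given $(H,x_i)$, draw $V^1,\dots,V^m$ independently from $\tilde rQ$. We claim that $Z=(H,m,V^1,\dots,V^m)$ is short for $x_i$.

As reference measure, draw $H$ from its law, $m$ uniformly from $\{1,\dots,N\}$, and each $V^l$ from $Q$. The density is then $N\prod_l\tilde r(V^l)$.

For $\lambda=1/\tau$ and $0\le a\le e^\tau$,

$$a^{1+\lambda}-1-(1+\lambda)(a-1)\le2e\lambda\,\omega(a).$$

Indeed, both sides vanish to first order at $a=1$, and their second derivatives satisfy the same inequality. It follows that

$$\mathbb E[\tilde r(V^l)^\lambda\mid H,x_i]\le\min\{e,\ 1+6\kappa_i/\tau\}.$$

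As $(m-1)\kappa_i\le\tau$, we get $\mathbb E\prod_l\tilde r(V^l)^\lambda\le e^7$. So the product $\prod_l\tilde r(V^l)$ exceeds $e^{\Delta/4}$ with probability at most $e^{7-25L}\le\delta$. Finally $N\le e^{\Delta/4}$, which proves the claim.

*Step 3: estimating $u_i$.* Exclude the exceptional directions of Lemma A.1 for each of the $N$ variables $Z$ just constructed. For any remaining $w$, define the function of $Z$

$$\hat u=\frac1m\sum_{l=1}^mu(V^l)-\mathbb E[u\mid\mathcal G_{i-1}].$$

By (A.6), $\mathbb E[\hat u\mid H,x_i]$ differs from $u_i$ by at most $8\|u\|_\infty/m$. Its conditional variance is at most

$$\frac1m\Big(\mathbb E[u^2\mid H,x_i]+\frac{4\|u\|_\infty^2}{m}\Big).$$

With $\alpha_i=\mathbb E[1/m]$, Cauchy–Schwarz gives

$$\mathbb E|\hat u|\le\|u_i\|_2+\|u\|_2\sqrt{\alpha_i}+10\|u\|_\infty\alpha_i.$$

The factor $\Lambda_{i-1}\xi_i$ is a function of $(H,x_i)$ bounded in absolute value by $2\beta\mathbf 1_i$. Lemma A.1 therefore yields

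$$\begin{aligned}|\mathbb E[\Lambda_{i-1}\xi_iu_i]|&\le2\beta\,\mathbb E\big[\mathbf 1_i\big(|\hat u|+8\|u\|_\infty/m\big)\big]\\&\le C\beta\bar p\big(\|u_i\|_2+\|u\|_2\sqrt{\alpha_i}+\|u\|_\infty\alpha_i\big)+C\beta\delta\|u\|_\infty.\end{aligned}$$

By (A.5) and (A.6), $\sum_i\alpha_i\le A:=1+I_0/\tau$. Sum over $i$ in (A.4), using Cauchy–Schwarz, $N\bar p\le1$ and $N\delta\le\bar p$. This gives

$$\|u\|_2^2\le C\beta\sqrt{\bar pA}\,\|u\|_2+CL\beta^2\bar pA.$$

Solving for $\|u\|_2$ proves the lemma. ∎

### A.3 Sharing Memory Among Devices

The law $P_0$ differs from device to device. We now bound $I_0$ by quantities computed under one common law.

Let $W^+$ contain the labels and the outputs and gate indicators of *all* devices. Let $X^{(k)}$ be the features of device $k$ in the block. With all gates and the starting state fixed, define under the true law

$$I_k=I(X^{(k)};V\mid W^+).$$

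Knowing $W^+$ is equivalent to knowing the noise and a separate function of each $X^{(k)}$. The $X^{(k)}$ are therefore independent given $W^+$, and

$$\sum_kI_k\le I(X^{(1)},\dots,X^{(K)};V\mid W^+)\le s.\tag{A.7}$$

**Lemma A.3.** *For all $w$ outside a set of measure $Ne^{-2\Delta}$, we have $I_0\le2I_k+9$.*

*Proof.* Define

$$Q'(V\mid W)=\tfrac12P_0(V\mid W)+2^{-s-1},\qquad\iota=\log\frac{P_0(V\mid X,W)}{Q'(V\mid W)}.$$

Then $\iota\le s+1$ and $I_0\le\mathbb E_0\iota_+$. The negative part satisfies $\mathbb E_0\iota_-\le\mathbb E_0e^{-\iota}\le1$. The variable $\iota$ does not depend on $w$.

Let $E$ be the event that gate $k$ stays closed throughout the block. It has probability at least $1/2$, and the measures $P_w$ and $P_0$ agree on it. Keeping only the contribution of $E$ to $I_k$ gives

$$I_k\ge\mathbb E_0\Big[\mathbf 1_E\log\frac{P_0(V\mid X,W)}{P_0(V\mid W,E)}\Big].$$

Under $P_0$, $E$ is independent of $W$. Hence $P_0(V\mid W,E)\le2P_0(V\mid W)\le4Q'(V\mid W)$, and so

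$$\mathbb E_0[\mathbf 1_E\,\iota_+]\le I_k+3.$$

For the complement of $E$, let $Z_i=\lceil\mathbb E_0[\iota_+\mid x_i]\rceil$. It takes at most $s+2$ values, so it is short. Outside the exceptional sets of Lemma A.1,

$$\mathbb E_0[\mathbf 1_{E^c}\iota_+]\le\sum_i\mathbb E_0[\mathbf 1_iZ_i]\le C_1N\bar p\,(\mathbb E_0\iota_++1)+C_1N\delta(s+1)\le\tfrac12(\mathbb E_0\iota_++1)+1.$$

Add the two bounds and rearrange. ∎

### A.4 The Whole Stream

Let $J=\lceil n/N\rceil$, and let $V_0,\dots,V_J$ be the states at block boundaries. Fix $k$. Write $\tilde P$ for the process in which every block has law $\tilde P_w$. By (A.3), it is within total variation $9(n+N)\delta$ of the true process.

Define

$$R_j=\prod_{l\le j}\frac{\tilde P_w(V_l\mid V_{l-1})}{P_0(V_l\mid V_{l-1})}.$$

This is the density of the gates and the states up to time $j$, relative to the process that uses $P_0$ in every block. In that process, $w$ is uniform and independent of the states and the other gates.

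Suppose that $S$ is a set of directions determined by $V_0,\dots,V_j$ and the other gates, and that its measure is at most $\varepsilon$. Changing measure gives

$$\tilde P(w\in S,\ R_j\le e^\Delta)\le e^\Delta\varepsilon.\tag{A.8}$$

Let $T$ be the first $j$ at which one of the following occurs:

1. $R_j>e^\Delta$;
2. $w$ is exceptional for Lemma A.2 or A.3 in block $j+1$;
3. $j=J$.

By (A.8), the probability of stopping for the second reason with $R_j\le e^\Delta$ is at most $2JNe^{-\Delta}\le\delta$.

Let $I_{k,j}\in[0,s]$ be the value of $I_k$ in block $j$, as a function of the gates and $V_{j-1}$. Its expectation under $\tilde P$ exceeds its true expectation by at most $9s(n+N)\delta\le1$.

On $\{T\ge j\}$, the conditional mean increment of $\log R_j$ is a KL divergence. It is at most the $\chi^2$ divergence bounded in Lemmas A.2 and A.3. Therefore

$$\tilde{\mathbb E}\log R_T\le CL\beta^2\bar p\sum_{j=1}^J\big(1+\mathbb EI_{k,j}/\tau\big).$$

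If $J=1$, we instead use $\tilde{\mathbb E}\log R_T\le1$, which follows from (A.2). Otherwise $J\le2n/N\le Cn\bar p$.

Since $\tilde{\mathbb E}[1/R_T]\le1$, the negative part of $\log R_T$ has mean at most one. Apply Markov's inequality to the positive part, average over $k$, and use (A.7):

$$\frac1K\sum_k\tilde P(R_T>e^\Delta)\le\frac1\Delta\Big[2+CL\beta^2n\bar p^2\Big(1+\frac{s}{K\tau}\Big)\Big].\tag{A.9}$$

In the remaining case, $T=J$ and $R_J\le e^\Delta$. The set $\{w:|\langle\hat w_k,w\rangle|\ge L^{-2}\}$ has measure at most $2e^{-50\Delta}$. By (A.8), this case contributes at most $\delta$ to the probability in (4.0.1).

Returning to the true process costs at most $9(n+N)\delta\le1/D$. Finally, substitute

$$\Delta\asymp D/L^4,\qquad\tau\asymp D/L^5,\qquad\beta^2\asymp L^3/\sigma^2,\qquad\bar p^2\le CLp^2$$

in (A.9). This proves (4.0.1). ∎

## B PROOF OF THEOREM 4.2

A tied device outputs $f(z)=(z+1)(z-t)_+$, where $z\sim N(0,1)$. The Gaussian hazard rate at $z>0$ lies in $[z,z+1]$. Conditional on $z>t$, the hazard rate of $f(z)$ is this rate divided by $2z+1-t$, so it lies in $[1/2,1]$. Thus the conditional density of $f(z)$ at $a>0$ is at least $e^{-a}/2$.

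Each device's output can therefore be generated as a mixture that selects an $\mathrm{Exp}(1)$ variable with probability $p/2$. By Chernoff's bound, at least $M=\lfloor B/4\rfloor$ of the other $K-1$ devices select this component, except with probability $e^{-cB}$.

We may again assume $n\le e^{2L}$. Up to total variation $ne^{-cB}\le\delta$ over the stream, the labels seen by device $k$ then have the form

$$f(\langle w_k,x_k\rangle)+\Gamma+Y',\qquad\Gamma\sim\mathrm{Gamma}(M,1),$$

where $x_k$, $\Gamma$ and $Y'$ are independent. The law of $Y'$ does not depend on the gates, so a learner can generate it itself. It suffices to treat one device with additive noise $\Gamma$.

For an output $F\ge0$, the density ratio of $F+\Gamma$ to $\Gamma$ at the point $a$ is

$$\ell=(1-F/a)^{M-1}e^F\,\mathbf 1\{a>F\}.$$

Under either law, $F\le CL$ and $|a-M|\le C\sqrt{LM}$ hold with probability at least $1-2\delta$. On this event,

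$$\log\ell=F\Big(1-\frac{M-1}{a}\Big)+O\Big(\frac{MF^2}{a^2}\Big)=O\Big(\frac{L^{3/2}}{\sqrt B}\Big).$$

Thus (A.1) holds with $\sqrt B$ in place of $\sigma$. Since $L\ge\log(D\sqrt B/p)$, Appendix A applies with one device and $s_0$ bits. Substituting $p^2/B=B/K^2$ completes the proof. ∎

## C PROOF OF THEOREM 4.3

The hazard bound in Appendix B gives $\mathbb Ef(z)^j\le2^jj!\,p$ for every integer $j\ge1$. Let $\bar y=K\,\mathbb Ef(z)$, which is known.

**(a)** Device $k$ maintains the average of $(y-\bar y)x_k$ and outputs its direction. Gaussian integration by parts gives

$$\mathbb E[(y-\bar y)x_k]=\mathbb E[f'(z)]\,w_k,\qquad f'(z)=(2z+1-t)\mathbf 1\{z>t\}.$$

In particular, $\mathbb Ef'(z)\ge p$. Independence of the devices and the moment bounds give $\mathbb E\|(y-\bar y)x_k\|^2\le CD(\sigma^2+B)$. Hence

$$\mathbb E\|\hat w_k-w_k\|^2\le\frac{CD(\sigma^2+B)}{np^2}.$$

With the stated sample size this is at most $0.01$, and Markov's inequality gives success. Clipping the summands at $e^{CL}$ and rounding them to precision $e^{-CL}$ adds negligible error. Each coordinate of the sum then uses $O(L)$ bits.

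**(b)** For a unit vector $v$ with $\langle v,w_k\rangle=r$, define

$$\Psi(r)=\mathbb E\big[(y-\bar y)\mathbf 1\{\langle v,x_k\rangle>t\}\big].$$

Let $\varphi$ be the standard normal density. Gaussian interpolation gives

$$\Psi'(r)=\varphi(t)\,\mathbb Ef'\big(rt+\sqrt{1-r^2}\,g\big).$$

Thus $0\le\Psi'\le Ct\varphi(t)$ everywhere. For $r\ge1-t^{-2}$, the argument of $f'$ exceeds $t$ with probability at least $\Pr(g>1)$. In that range, $\Psi'\ge ct\varphi(t)$.

Take a net of the sphere with mesh $c'/t$, for a small constant $c'$. It has at most $(Ct)^D$ points. By the derivative bounds, its point nearest to $w_k$ scores at least $c\varphi(t)/t\ge cp$ more than every direction with $r<1-t^{-2}$.

Clip $y-\bar y$ at $\pm R$, where $R=CL\sqrt{\sigma^2+B}$, and store all data to $O(L)$ bits. Bernstein's inequality shows that the clipping is active with probability at most $\delta$. Clipping and rounding therefore change each expected score by a negligible fraction of $p$.

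Each summand of an empirical score is bounded by $R$ and has variance at most $2R^2p$. By Bernstein's inequality, $n_0$ samples estimate a score to within a sufficiently small constant times $p$, except with probability $2e^{-cn_0p/R^2}$.

Our choice of $n_0$ permits a union bound over the net and all devices. With probability at least $0.9$, every empirical maximizer satisfies

$$\langle\hat w_k,w_k\rangle\ge1-t^{-2}>0.9.$$

Process the devices in groups of $G$. For each group, store its features and the labels for $n_0$ fresh samples, maximize the scores, and retain only the estimates. This uses $\lceil K/G\rceil n_0$ samples and $O(L(GDn_0+KD))$ bits. ∎
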